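\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\pt}{\mathbf{e}}
\newcommand{\SI}{\hat\tau^{\mathrm{SI}}}
\newcommand{\PPI}{\hat\tau^{\mathrm{PPI}}}
\DeclareMathOperator{\artanh}{artanh}

\title{\textbf{How Many Experiments Does It Take to Validate a Surrogate Metric?\\A Sharp Answer When the Surrogate Sometimes Fails}}
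\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Within one experiment, a bias large enough to invalidate the surrogate index can be too small to detect. Platforms therefore validate surrogates on libraries of past experiments. We determine how large such a library must be. In our model the biases are independent draws from an unknown distribution, and each is measured with Gaussian noise of known standard deviation $\sigma$. The task is to certify that fewer than a fraction $\alpha$ of experiments have absolute bias $r$ or more, when in truth the surrogate is exact in all but a fraction $\eta$ of them. For fixed $0<\eta<\alpha<1$ and a fixed error probability, the necessary and sufficient number of experiments is, up to constant factors,
\[
(1+T^2)\,e^{T^2},\qquad T=\frac{2\sigma}{r}\artanh\sqrt{\eta/\alpha}.
\]
By comparison, the number is of order $(\sigma/r)^4$ when $\eta=0$ and $r\le\sigma$, and no number suffices when $\eta\ge\alpha$. Experiments of unequal precision contribute additively, which determines the optimal label budget up to constants. We also characterize the exact exponent for certifying the average coverage of the usual surrogate-index interval. Finally, for $0<\eta<\alpha$, no confidence procedure escapes the exponential cost. If it has marginal coverage $1-\alpha$ under every bias distribution, it can match the length of the surrogate-index interval to constant order only when the logarithm of the library size grows at least like the variance ratio of PPI++ to the index.
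\end{abstract}

\section{Introduction}
\label{sec:intro}

A surrogate index estimates a long-term treatment effect from short-term signals \citep{athey2019}. It is precise, and it is biased whenever treatment reaches the outcome by a route that the signals miss. PPI++ corrects the bias with the units whose outcomes have matured, and gives up much of the precision in doing so \citep{angelopoulos2023}. \citet{chen2026} benchmarks the two estimators and identifies a \emph{detection-damage gap}: a range of violations that ruin the coverage of the index while a diagnostic comparing the estimators usually stays silent. In the design where that paper locates the gap, a larger experiment moves it without removing it. The paper concludes that a team wishing to rely on the index needs outside justification, such as earlier validation studies. We ask how much validation that takes.

Consider a subscription service that has run a few hundred experiments and has recorded both estimators for each. Nobody there believes the index is always right, since a pricing change now and then affects renewals without affecting early usage. The team would settle for less. It wants evidence that the bias stays below a tolerance $r$ in more than 95\% of its experiments. Suppose that in truth the index is exact in 99\% of them. Each experiment measures its own bias with a standard error $\sigma$, and $\sigma$ is large relative to the errors that matter for exactly the surrogates that are worth using. How many experiments does the team need? Should it spend its labels on more experiments or on longer ones?

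Three literatures bear on these questions. \textit{Meta-analytic validation} fits a model for effects across trials, classically a normal one \citep{daniels1997,buyse2000}, and industry has adapted it to libraries of A/B tests \citep{tripuraneni2024,bibaut2024,sigerson2026}. Its usual targets are means and covariances. These do not determine how often a surrogate fails.

\textit{Empirical Bayes inference} learns a latent distribution across tasks. \citet{armstrong2022} obtain average coverage from estimated moments, and \citet{xie2026} studies nonparametric intervals whose coverage error vanishes logarithmically. \citet{ling2026} and \citet{wilkins2026} model the distribution of the bias of a proxy-based estimator across tasks, which is the setting we use. These works construct procedures. Our question is how many tasks any procedure needs.

\textit{Minimax testing} supplies the closest results. \citet{jin2008} and \citet{caijin2010} estimate the proportion of nonzero normal means by Fourier methods, and \citet{brennan2020} give conservative estimates of the proportion above a threshold. \citet{carpentier2019} find the minimax separation distance for testing the number of nonzero means, in a related fixed-sequence model. Their rate in the dense regime is proportional to $1/\sqrt{\log K}$ per coordinate, with $K$ the number of means and an unspecified constant. Read as a sample size, such a rate determines $\log K$ up to a constant factor, and so $K$ only up to a power. We determine $K$ itself up to a constant factor.

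All results concern the Gaussian model of Assumption~\ref{asm:model}, with known variances and independent, identically distributed biases. The contributions are as follows.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textit{The value of an experiment.} For fixed $0<\eta<\alpha<1$, an experiment is worth $e^{-T^2}/(1+T^2)$, with $T$ as in the abstract. Reliable validation is possible exactly when the total value of the library is large (Theorem~\ref{thm:main}). Both the rule and the least favorable bias distributions are explicit.
\item \textit{The optimal label budget.} When noise variance is inversely proportional to the number of labels, there is a critical number of labels per experiment. Staying below it multiplies the total cost by an exponential factor (Corollary~\ref{cor:budget}).
\item \textit{When a library closes the detection-damage gap.} For certifying the average coverage of the usual surrogate-index interval, we characterize the exact exponent of the library size. This covers exact surrogacy in most experiments, and approximate surrogacy for all but countably many tolerances (Theorem~\ref{thm:coverage}).
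\item \textit{The tradeoff for all procedures.} We find, up to constants, the shortest expected length of any confidence set with distribution-free marginal coverage, for every fixed failure rate $\eta\ne\alpha$ (Theorem~\ref{thm:length}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:setup} defines the model and the validation rule, and Section~\ref{sec:results} states the results. Section~\ref{sec:practice} draws out their practical meaning and Section~\ref{sec:discussion} their limits. Proofs are in the appendices.

\section{Setup and Methods}
\label{sec:setup}

\subsection{Notation, Estimands, and Sampling Regime}

Experiment $k$ has long-term effect $\tau_k$. Its surrogate index $\SI_k$ is centered at $\tau_k-\delta_k$, and we call $\delta_k$ the bias. Its PPI++ estimate $\PPI_k$ is centered at $\tau_k$. The difference $D_k=\PPI_k-\SI_k$ is the numerator of the diagnostic of \citet{chen2026}.

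\begin{assumption}[Gaussian library]
\label{asm:model}
For $k=1,\dots,K$,
\[
\SI_k=\tau_k-\delta_k+s_k\xi_k,\qquad D_k=\delta_k+\sigma_kZ_k .
\]
The standard errors $s_k,\sigma_k>0$ are known constants. The $\xi_k$ and $Z_k$ are independent standard normal variables. The pairs $(\tau_k,\delta_k)$ are i.i.d.\ from an unknown, unrestricted law and are independent of the noise. We write $G$ for the law of $\delta_k$.
\end{assumption}

This is the normal approximation of \citet[Proposition~3]{chen2026}, treated as exact, together with the orthogonality of \citet{hausman1978} between an efficient estimator and its difference from a robust one. The variance of PPI++ is then $s_k^2+\sigma_k^2$.

Fix a tolerance $r>0$ and fractions $\eta,\alpha$. The \emph{reliable} and \emph{unreliable} bias distributions are
\[
\calA(\eta)=\{G:\ G(\delta\ne0)\le\eta\},\qquad
\calB(r,\alpha)=\{G:\ G(|\delta|\ge r)\ge\alpha\}.
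\]
A reliable surrogate may fail by any amount when it fails. A validation rule is any function of all the data, possibly randomized, that either certifies the surrogate or does not. The best achievable risk is
\begin{equation}
\calR=\inf_{\text{rules}}\Bigl\{\sup_{G\in\calB(r,\alpha)}\Prob(\text{certify})+\sup_{G\in\calA(\eta)}\Prob(\text{do not certify})\Bigr\},
\label{eq:risk}
\end{equation}
where the suprema also range over the law of $\tau$ given $\delta$. When all $\sigma_k$ equal $\sigma$, let $K^*$ be the smallest $K$ with $\calR\le\beta$. For $0<\eta<\alpha<1$ define
\begin{equation}
\omega=\omega(\eta,\alpha)=2\artanh\sqrt{\eta/\alpha},\qquad
T_k=\frac{\omega\sigma_k}{r},\qquad
V=\sum_{k=1}^K\frac{e^{-T_k^2}}{1+T_k^2}.
\label{eq:value}
\end{equation}
We call $V$ the \emph{value} of the library. We write $\pt_x$ for the point mass at $x$, $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, and $A\asymp B$ when $A/B$ lies between two positive constants.

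\subsection{A Validation Rule}
\label{sec:rule}

Choose units so that $r=1$, and put $\sigma_0=2+4/\omega$. If some $\sigma_k<\sigma_0$, add independent normal noise to $D_k$ to raise its standard error to $\sigma_0$, and use the raised value throughout the rule. For an experiment with standard error $\sigma\ge\sigma_0$, set
\begin{equation}
\Lambda=\omega+\sigma^{-2},\qquad b=\Lambda\sigma^2,\qquad u(x)=\Bigl(1+\frac{x^2}{b^2}\Bigr)e^{-2x^2/b^2},
\label{eq:tuning}
\end{equation}
\begin{equation}
h(x)=\frac{\cosh\Lambda-u(x)\cos\bigl(\Lambda\sqrt{x^2-1}\bigr)}{\cosh\Lambda-1},\qquad
\psi(y)=\E\,h(y+i\sigma Z),
\label{eq:h}
\end{equation}
with $Z$ standard normal. The function $h$ is entire, and $\psi$ is real on the real line. Let $t=\{\alpha+\eta\coth^2(\Lambda/2)\}/2$. Writing $\psi_k$ and $t_k$ for these quantities in experiment $k$, the rule is
\begin{equation}
\text{certify if and only if}\qquad W=\sum_{k=1}^K e^{-T_k^2}\{\psi_k(D_k)-t_k\}<0 .
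\label{eq:rule}
\end{equation}

The reasoning is as follows. The statistic $\psi(D)$ is unbiased for $h(\delta)$. The function $h$ vanishes at zero and lies between $\mathbf 1\{|x|\ge1\}$ and $\coth^2(\Lambda/2)$. Its mean is therefore at least $\alpha$ for an unreliable surrogate and at most $\eta\coth^2(\Lambda/2)$ for a reliable one. These bounds separate exactly when $\Lambda>\omega$, which is the origin of the constant in~\eqref{eq:value}.

The function $\cos(\Lambda\sqrt{x^2-1})$ is classical. It is the continuous version of the Dolph--Chebyshev antenna pattern \citep{dolph1946,maas1954}. Removing Gaussian noise from a bandlimited function is the idea behind the estimators of \citet{jin2008}. The window $u$ is what makes the polynomial factor sharp. Its zeros at $\pm ib$ cancel the leading noise amplification for observations near zero. Distant observations are still amplified, but there $1-u$ widens the margin between the two classes by enough to pay for their variance.

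\section{Results}
\label{sec:results}

\subsection{The Value of an Experiment}

\begin{theorem}[Library size for validation]
\label{thm:main}
Let Assumption~\ref{asm:model} hold and fix $0<\eta<\alpha<1$. There are constants $c,C>0$, depending only on $(\eta,\alpha)$, such that for all $r>0$, all $K\ge1$ and all $\sigma_1,\dots,\sigma_K>0$,
\[
1-\sqrt{1-e^{-CV}}\;\le\;\calR\;\le\;2e^{-cV}.
\]
The rule~\eqref{eq:rule} achieves the upper bound. In particular, when all $\sigma_k=\sigma$ and $T=\omega\sigma/r$,
\[
K^*\asymp(1+T^2)\,e^{T^2}\log(1/\beta)
\]
uniformly over $\sigma/r>0$ and $\beta\in(0,1/2]$, with constants depending only on $(\eta,\alpha)$.
\end{theorem}

The lower bound comes from a reliable and an unreliable distribution whose characteristic functions agree on $[-\omega/r,\omega/r]$. Gaussian noise almost erases the higher frequencies at which they differ. The values of $\eta$ left out of the theorem are elementary, and we record them for comparison. The fourth-power rate is the familiar one from signal detection \citep{baraud2002}.

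\begin{proposition}[The remaining failure rates]
\label{prop:boundary}
Let Assumption~\ref{asm:model} hold with all $\sigma_k=\sigma$, and fix $\alpha\in(0,1)$ and $\beta\in(0,1/2]$. If $\eta=0$, then $K^*\asymp(\sigma/r)^4$ uniformly over $r\le\sigma$. If $\eta\ge\alpha$, then $\calR=1$ for every $K$.
\end{proposition}

A surrogate that never fails can thus be validated with polynomially many experiments. One that fails at any fixed positive rate below $\alpha$ needs exponentially many in the worst case. Table~\ref{tab:value} evaluates the formula.

\begin{table}[!ht]
\centering
\caption{The factor $(1+T^2)e^{T^2}$ at $\alpha=0.05$.}
\label{tab:value}
\small
\begin{tabular}{@{}lrrrr@{}}
\toprule
Labeled fraction $\pi_L$ & 1.00 & 0.50 & 0.20 & 0.05\\
$\sigma/r$ & 0.79 & 1.12 & 1.76 & 3.53\\
\midrule
$\eta=0.010$ & 2.8 & 6.8 & 69 & $1.3\times10^{6}$\\
$\eta=0.025$ & 20 & 230 & $1.7\times10^{5}$ & $2.5\times10^{18}$\\
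\bottomrule
\end{tabular}
\smallskip

\parbox{0.9\textwidth}{\scriptsize Notes: the tolerance is one surrogate-index standard error. At $\pi_L=0.20$ we take $\sigma/r=4.465/2.531$ from the calibration in \citet{chen2026}, and we scale it by $\pi_L^{-1/2}$ elsewhere. Entries omit $\log(1/\beta)$ and the constants of Theorem~\ref{thm:main}, which differ between rows. They show growth along a row and are not sample-size prescriptions.}
\end{table}

Since value is additive, the theorem also solves the design problem.

\begin{corollary}[Label budget]
\label{cor:budget}
In the setting of Theorem~\ref{thm:main}, suppose that an experiment with $n_k$ labels has $\sigma_k^2=\sigma_*^2/n_k$. Let $K$ and the real numbers $n_k\in(0,n_{\max}]$ be chosen in advance, and put $n_*=\omega^2\sigma_*^2/r^2$. For $\beta\in(0,1/2]$, the least total $\sum_kn_k$ that allows $\calR\le\beta$ is of order
\[
n_*\,e^{n_*/n_{\max}}\log(1/\beta),
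\]
with constants depending only on $(\eta,\alpha)$. Giving each experiment $\min(n_*,n_{\max})$ labels attains this order.
\end{corollary}

\begin{remark}
Sequential designs cannot reduce the number of experiments. In the Gaussian model, a scheme that draws on $K$ experiments and at most $n_{\max}$ labels from each can be simulated from the $K$ fully labeled experiments. The lower bound on $K$ therefore applies to it.
\end{remark}

\subsection{Closing the Detection-Damage Gap}

\citet{chen2026} measures damage by the coverage of the interval $\SI\pm zs$. We now use that criterion and also relax exact surrogacy. Let all experiments share $s$ and $\sigma$, and put $\kappa=\sigma/s$. Then $1+\kappa^2$ is the variance ratio of PPI++ to the index. Measure bias in units of $s$. At bias $x$ the interval misses with probability
\[
\ell(x)=\Prob(|x+\xi|>z),\qquad \xi\sim\mathcal N(0,1).
\]
Call $G$ \emph{damaged} if $\int\ell\,dG\ge\alpha$, and \emph{$a$-reliable} if $G([-a,a])\ge1-\eta$. Call $a\ge0$ \emph{admissible} if
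\begin{equation}
(1-\eta)\,\ell(a)+\eta<\alpha .
\label{eq:margin}
\end{equation}
For such $a$, no $a$-reliable distribution is damaged. Define $\Omega(a)$ as the supremum of those $\Omega$ for which some $a$-reliable distribution and some damaged distribution have the same characteristic function on $[-\Omega,\Omega]$. It is nondecreasing in $a$ and does not involve $\kappa$. Let $K^*_a(\kappa)$ be the least $K$ for which the risk~\eqref{eq:risk}, with these two classes, is at most $\beta$.

\begin{theorem}[Library size for certifying coverage]
\label{thm:coverage}
Let Assumption~\ref{asm:model} hold with common $s$ and $\sigma$. Fix $z>0$, $\beta\in(0,1/2]$ and $\eta,\alpha\in(0,1)$ such that $a=0$ is admissible. Then $0<\Omega(a)<\infty$ for every admissible $a$. For $a=0$, and for all but countably many admissible $a>0$,
\[
\lim_{\kappa\to\infty}\frac{\log K^*_a(\kappa)}{\kappa^2}=\Omega(a)^2 .
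\]
Moreover, for $x>0$,
\begin{align}
\Omega(a)&\ge\frac1x\,\omega\Bigl(\eta,\frac{\alpha-\ell(0)}{\ell(x)-\ell(0)}\Bigr)&&\text{if }\ell(x)>\alpha,\label{eq:lowO}\\
\Omega(0)&\le\frac1x\,\omega\Bigl(\eta,\frac{\alpha-\ell(x)}{1-\ell(x)}\Bigr)&&\text{if }x\text{ is admissible}.\label{eq:upO}
\end{align}
Consequently $z\,\Omega(0)\to\omega(\eta,\alpha)$ as $z\to\infty$.
\end{theorem}

For example, take the nominal 95\% interval, call coverage of 90\% or less damaged, and let the surrogate fail in 2\% of experiments. Bound~\eqref{eq:lowO} at $x=2$ gives $\Omega(a)^2>0.21$. A library does close the gap, but for large $\kappa$ it needs more than $e^{0.21\kappa^2}$ experiments. The more precision a surrogate offers, the larger the library needed to certify that precision.

\subsection{The Robustness--Efficiency Tradeoff for All Procedures}

A team might hope to skip certification and use a better interval, such as a hybrid of the two estimators or an empirical Bayes interval. Add a new experiment, indexed by $0$, from the same population as the library. Let $\calC$ be any measurable confidence set for $\tau_0$ that is computed from all $K+1$ experiments. Call it \emph{honest} if $\Prob(\tau_0\in\calC)\ge1-\alpha$ under every law of $(\tau,\delta)$. This is marginal coverage, averaged over experiments. With $|\calC|$ the Lebesgue measure, define
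\[
L^*=\inf_{\calC\text{ honest}}\ \sup_{G\in\calA(\eta)}\E|\calC| .
\]

\begin{theorem}[Shortest honest confidence sets]
\label{thm:length}
Let Assumption~\ref{asm:model} hold for $k=0,\dots,K$ with common $s$ and $\sigma$. Fix $\alpha\in(0,1)$ and $\eta\in[0,1)$ with $\eta\ne\alpha$. Uniformly over $s,\sigma>0$ and $K\ge2$,
\[
L^*\asymp
\begin{cases}
s+\sigma K^{-1/4},&\eta=0,\\
s+\sigma/\sqrt{\log K},&0<\eta<\alpha,\\
s+\sigma,&\eta>\alpha,
\end{cases}
\]
with constants depending only on $(\eta,\alpha)$.
\end{theorem}

No method in the benchmark of \citet{chen2026} has both the precision of the index and the validity of PPI++. Theorem~\ref{thm:length} says when that combination exists, to constant order and for marginal coverage, as $\kappa\to\infty$. It takes $K\gtrsim\kappa^4$ for a surrogate that never fails and $\log K\gtrsim\kappa^2$ for one that fails less often than $\alpha$. For a surrogate that may fail more often than $\alpha$, no library improves the worst-case length of PPI++ by more than a constant factor. The first case parallels known results on honest balls and average-coverage bands \citep{li1989,cailowma2014}.

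\section{Practical Recommendations}
\label{sec:practice}

The steps below are consequences of the model and should be read with its assumptions in mind.

\paragraph{Step 1: State the claim.} Choose the tolerance $r$ and the allowed failure rate $\alpha$, and make a realistic guess at $\eta$. A wrong guess can cost power. It does not affect the bound on false certification, which holds for every unreliable distribution.

\paragraph{Step 2: Count value, not experiments.} The quantity $V$ depends only on standard errors, so it can be computed before any outcome is read. Experiments with large $T_k$ add almost nothing to it, however many there appear to be.

\paragraph{Step 3: Deepen before widening.} Bring each audited experiment to about $n_*$ labels before adding more experiments. With a fixed budget, using $n_*/10$ labels per experiment lowers the value by a factor of several thousand.

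\paragraph{Step 4: Report what was certified.} If $G\notin\calB(r,\alpha)$, the interval $\SI\pm(r+zs)$ has marginal coverage at least $1-\alpha-\ell(0)$. Certification supports that statement about the population of experiments. Without it, PPI++ remains the appropriate primary analysis.

\section{Discussion and Conclusion}
\label{sec:discussion}

The cost of validating an imperfect surrogate is governed by one number, $2\artanh\sqrt{\eta/\alpha}$. It is the largest frequency, in units of $1/r$, up to which a reliable surrogate can imitate an unreliable one. A library must resolve that frequency through Gaussian noise, and this is why the cost is exponential.

The results have limits. They take normality and known variances as exact, and we prove no transfer to unit-level data or rare outcomes. They assume that bias is unrelated to precision and that future experiments resemble past ones. The constants in Theorem~\ref{thm:main} are not evaluated, and they are not uniform as $\eta\to0$ or $\eta\to\alpha$. The bounds are worst-case, so a particular reliable surrogate may be easier to certify, and a parametric model for the bias can lower the cost if it is correct. Theorem~\ref{thm:coverage} gives its exponent as an extremal value rather than in closed form, and Theorem~\ref{thm:length} leaves out the case $\eta=\alpha$.

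\begin{thebibliography}{99}\small

\bibitem[Angelopoulos et~al.(2023)]{angelopoulos2023}
A.~N. Angelopoulos, J.~C. Duchi, and T.~Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023.

\bibitem[Armstrong et~al.(2022)]{armstrong2022}
T.~B. Armstrong, M.~Koles\'ar, and M.~Plagborg-M{\o}ller. Robust empirical Bayes confidence intervals. \emph{Econometrica}, 90, 2022.

\bibitem[Athey et~al.(2019)]{athey2019}
S.~Athey, R.~Chetty, G.~W. Imbens, and H.~Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463, 2019.

\bibitem[Baraud(2002)]{baraud2002}
Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8, 2002.

\bibitem[Bibaut et~al.(2024)]{bibaut2024}
A.~Bibaut, W.~Chou, S.~Ejdemyr, and N.~Kallus. Learning the covariance of treatment effects across many weak experiments. In \emph{KDD}, 2024.

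\bibitem[Boas(1954)]{boas1954}
R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[Brennan et~al.(2020)]{brennan2020}
J.~Brennan, R.~K. Vinayak, and K.~Jamieson. Estimating the number and effect sizes of non-null hypotheses. In \emph{ICML}, 2020.

\bibitem[Buyse et~al.(2000)]{buyse2000}
M.~Buyse, G.~Molenberghs, T.~Burzykowski, D.~Renard, and H.~Geys. The validation of surrogate endpoints in meta-analyses of randomized experiments. \emph{Biostatistics}, 1, 2000.

\bibitem[Cai and Jin(2010)]{caijin2010}
T.~T. Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Annals of Statistics}, 38, 2010.

\bibitem[Cai et~al.(2014)]{cailowma2014}
T.~T. Cai, M.~Low, and Z.~Ma. Adaptive confidence bands for nonparametric regression functions. \emph{Journal of the American Statistical Association}, 109, 2014.

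\bibitem[Carpentier and Verzelen(2019)]{carpentier2019}
A.~Carpentier and N.~Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Annals of Statistics}, 47, 2019.

\bibitem[Chen(2026)]{chen2026}
Z.~Chen. When do surrogate metrics work? A finite-sample comparison under realistic failure modes. arXiv:2609.30528, 2026.

\bibitem[Daniels and Hughes(1997)]{daniels1997}
M.~J. Daniels and M.~D. Hughes. Meta-analysis for the evaluation of potential surrogate markers. \emph{Statistics in Medicine}, 16, 1997.

\bibitem[Dolph(1946)]{dolph1946}
C.~L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proceedings of the IRE}, 34, 1946.

\bibitem[Hausman(1978)]{hausman1978}
J.~A. Hausman. Specification tests in econometrics. \emph{Econometrica}, 46, 1978.

\bibitem[Jin(2008)]{jin2008}
J.~Jin. Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. \emph{Journal of the Royal Statistical Society B}, 70, 2008.

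\bibitem[Lepski et~al.(1999)]{lepski1999}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.

\bibitem[Li(1989)]{li1989}
K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Annals of Statistics}, 17, 1989.

\bibitem[Ling et~al.(2026)]{ling2026}
W.~Ling, S.~Li, J.~Guan, and N.~Ignatiadis. Empirical Bayes rebiasing. arXiv:2605.08069, 2026.

\bibitem[Sigerson et~al.(2026)]{sigerson2026}
L.~Sigerson, T.~Cunningham, W.~Chou, et~al. Evaluating for the long term: Learnings from industry. arXiv:2608.08043, 2026.

\bibitem[Tripuraneni et~al.(2024)]{tripuraneni2024}
N.~Tripuraneni, L.~Richardson, A.~D'Amour, J.~Soriano, and S.~Yadlowsky. Choosing a proxy metric from past experiments. In \emph{KDD}, 2024.

\bibitem[van~der Maas(1954)]{maas1954}
G.~J. van~der Maas. A simplified calculation for Dolph--Tchebycheff arrays. \emph{Journal of Applied Physics}, 25, 1954.

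\bibitem[Wilkins-Reeves et~al.(2026)]{wilkins2026}
S.~Wilkins-Reeves, A.~N.~M. Darmon, and D.~Sinha. Estimate level adjustment for inference with proxies under random distribution shifts. arXiv:2605.06484, 2026.

\bibitem[Xie(2026)]{xie2026}
Z.~Xie. Nonparametric empirical Bayes confidence intervals. arXiv:2605.08551, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In this appendix $r=1$, and $c,C$ denote positive constants that depend only on $(\eta,\alpha)$ and may change from line to line.

We use the following standard facts. For densities $f_0,f_1$, let $A=\int\sqrt{f_0f_1}$ and $H^2=2(1-A)$. Then $H^2\le\int(f_1-f_0)^2/(f_0+f_1)$, and $H^2$ is jointly convex. The affinity $A$ is multiplicative over independent observations. The total variation distance is at most $\sqrt{1-A^2}$, and the two errors of any test sum to at least one minus that distance. In particular, $K$ i.i.d.\ observations are at total variation distance at most $\sqrt{KH^2}$.

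In all lower bounds on validation we take $\tau_k=\delta_k$. Then $\SI_k=s_k\xi_k$ is pure noise, and only the $D_k$ carry information.

\subsection{A Least Favorable Pair}

Building hard priors from the extremal points of an approximation problem goes back to \citet{lepski1999}. Deriving interpolation formulas by residues is also classical \citep{boas1954}. Here the pair is explicit, and the contour integral gives a pointwise bound on the difference of the two mixture densities.

For $j\in\mathbb Z$ put
\[
x_j=\sqrt{1+(j\pi/\omega)^2},\qquad
w_j=\frac{\sinh\omega}{\omega x_j^2}=\frac{\omega\sinh\omega}{\omega^2+\pi^2j^2},\qquad
U_j=\tfrac12(\pt_{x_j}+\pt_{-x_j}).
\]
The partial fraction expansions of $\coth$ and $1/\sinh$ give $\sum_jw_j=\cosh\omega$ and $\sum_j(-1)^jw_j=1$. So the even weights sum to $\cosh^2(\omega/2)$ and the odd weights sum to $\sinh^2(\omega/2)$. Since $\tanh^2(\omega/2)=\eta/\alpha$, we have $(\alpha-\eta)\cosh^2(\omega/2)=\alpha$ and $(\alpha-\eta)\sinh^2(\omega/2)=\eta$. Hence
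\begin{equation}
G_0=(1-\eta)\pt_0+(\alpha-\eta)\sum_{j\text{ odd}}w_jU_j,\qquad
G_1=(1-\alpha)\pt_0+(\alpha-\eta)\sum_{j\text{ even}}w_jU_j
\label{eq:pair}
\end{equation}
are probability measures, with $G_0\in\calA(\eta)$ and $G_1\in\calB(1,\alpha)$.

\begin{lemma}
\label{lem:contour}
Let $b\ge2$, and let $f$ be entire and bounded on the strip $|\mathrm{Im}\,z|\le b$. Then
\[
\Bigl|\int f\,d(G_1-G_0)\Bigr|\le Ce^{-\omega b}\int_\R\frac{|f(x+ib)|+|f(x-ib)|}{x^2+b^2}\,dx .
\]
In particular, $G_0$ and $G_1$ have the same characteristic function on $[-\omega,\omega]$.
\end{lemma}

\begin{proof}
Let $S(z)=\zeta\sin(\omega\zeta)$, where $\zeta^2=z^2-1$. This is even in $\zeta$, so $S$ is entire in $z$. Its zeros are the points $\pm x_j$, and they are simple. We have $S(0)=-\sinh\omega$ and
\[
zS'(z)=\frac{z^2}{\zeta}\{\sin(\omega\zeta)+\omega\zeta\cos(\omega\zeta)\}.
\]
This equals $2\omega$ at $z=\pm1$, and $(-1)^j\omega x_j^2$ at $z=\pm x_j$ for $j\ge1$. Summing residues gives
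\[
\sinh\omega\,\sum\mathrm{Res}\,\frac{f(z)}{zS(z)}
=-f(0)+\sum_{j\in\mathbb Z}(-1)^jw_j\int f\,dU_j
=\frac1{\alpha-\eta}\int f\,d(G_1-G_0).
\]

Integrate $f/(zS)$ around the rectangle with corners $\pm(n+\frac12)\pi/\omega\pm ib$. For $|z|\ge2$ choose $\zeta=z(1-z^{-2})^{1/2}$, so that $|\zeta-z|\le1/|z|$. On the vertical sides, $|\sin\omega\zeta|\ge|\sin(\omega\,\mathrm{Re}\,\zeta)|\to1$ as $n\to\infty$, so their contribution tends to zero. On the horizontal sides, $|\zeta|\ge3|z|/4$ and $|\sin\omega\zeta|\ge\sinh\{\omega(b-\frac12)\}\ge ce^{\omega b}$. Thus $|zS(z)|\ge c|z|^2e^{\omega b}$ there, and the inequality follows.

For the last claim take $f(z)=e^{itz}$ with $|t|<\omega$ and let $b\to\infty$. The endpoints follow by continuity.
\end{proof}

\begin{lemma}
\label{lem:hellinger}
For every $\sigma>0$ and $T=\omega\sigma$, the densities $f_i=G_i*\phi_\sigma$ satisfy $H^2\le Ce^{-T^2}/(1+T^2)$.
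\end{lemma}

\begin{proof}
For $\sigma<\sigma_0$ this follows from $H^2\le2$. Let $\sigma\ge\sigma_0$ and take $b=\omega\sigma^2$, so that $b\ge4\sigma$. Apply Lemma~\ref{lem:contour} to $f(z)=\phi_\sigma(y-z)$, for which $|f(x\pm ib)|=e^{b^2/(2\sigma^2)}\phi_\sigma(y-x)$. We have $b^2/(2\sigma^2)-\omega b=-T^2/2$, and
\[
\frac{y^2+b^2}{x^2+b^2}\le2+\frac{2(y-x)^2}{b^2}.
\]
Therefore
\[
|f_1(y)-f_0(y)|\le Ce^{-T^2/2}\int\frac{\phi_\sigma(y-x)}{x^2+b^2}\,dx\le\frac{Ce^{-T^2/2}}{y^2+b^2}.
\]

Next we bound the densities from below. Consecutive points of $\{\pm x_j\}$ are at most $\sigma_0$ apart, so $[y-\sigma,y+\sigma]$ contains at least $\sigma/\sigma_0$ of them. Each such point $x$ has $(G_0+G_1)$-mass at least $c/(|y|+\sigma)^2$, and $\phi_\sigma(y-x)\ge c/\sigma$. Hence
\[
f_0(y)+f_1(y)\ge\frac{c}{y^2+\sigma^2}\ge\frac{c}{y^2+b^2}.
\]
It follows that $H^2\le Ce^{-T^2}\int(y^2+b^2)^{-1}dy=C\pi e^{-T^2}/b$. Finally $b=T^2/\omega$ and $T\ge4$.
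\end{proof}

\subsection{The Lower Bound}

Both distributions in~\eqref{eq:pair} put mass at least $1-\alpha$ at zero. So the affinity $A_k$ in experiment $k$ is at least $1-\alpha$, and $-\log A_k\le C(1-A_k)$. By Lemma~\ref{lem:hellinger}, $\prod_kA_k^2\ge e^{-CV}$. This gives $\calR\ge1-\sqrt{1-e^{-CV}}$.

\subsection{The Upper Bound}

Raising standard errors to $\sigma_0$ changes $V$ by at most a constant factor, so assume that all $\sigma_k\ge\sigma_0$. Fix one experiment and use the notation of Section~\ref{sec:rule}. Then $\Lambda\in[\omega,\omega+1]$, $b\ge4\sigma$ and $\Lambda^2\sigma^2\le T^2+2\omega+1$. Put
\[
\varrho=\frac1{\cosh\Lambda-1},\qquad q(x)=\min(1,x^2/b^2),\qquad p=\sigma^{-2}+\int q\,dG .
\]
Note that $c\le\varrho\le C$. We show that the margin and the variance are both controlled by $p$.

\emph{Step 1: unbiasedness.} For complex $z$, a suitable choice of the root gives $|\sqrt{z^2-1}-z|\le1$, because the two possible differences have product of modulus one. Hence
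\begin{equation}
\bigl|\cos\bigl(\Lambda\sqrt{z^2-1}\bigr)\bigr|\le e^{\Lambda(|\mathrm{Im}\,z|+1)} .
\label{eq:cosbound}
\end{equation}
It follows that $|h(z)|\le C(1+|z|^2)\exp\{|z|^2/(8\sigma^2)+\Lambda|z|\}$. So $h(x+\sigma Z'+i\sigma Z)$ is integrable for independent standard normal $Z,Z'$. The law of $Z'+iZ$ is rotation invariant, and the mean value property gives $\E\,\psi(x+\sigma Z')=h(x)$. Thus $\E\,\psi(D)=\int h\,dG$.

\emph{Step 2: the margin.} For real $x$ we have $0\le u(x)\le e^{-x^2/b^2}$, so $1-u\ge q/2$. We claim that
\begin{equation}
\mathbf 1\{|x|\ge1\}+\varrho\{1-u(x)\}\;\le\;h(x)\;\le\;\coth^2(\Lambda/2)\,\mathbf 1\{x\ne0\}-\varrho\{1-u(x)\}.
\label{eq:sandwich}
\end{equation}
At $x=0$ all three terms vanish. For $|x|\ge1$ the cosine lies in $[-1,1]$, so $h$ lies between $\varrho(\cosh\Lambda-u)$ and $\varrho(\cosh\Lambda+u)$. These are the two stated bounds, since $\varrho(\cosh\Lambda+1)=\coth^2(\Lambda/2)$. For $0<|x|<1$ the cosine lies in $[1,\cosh\Lambda]$, so $\varrho(1-u)\cosh\Lambda\le h\le\varrho\cosh\Lambda$. This again implies~\eqref{eq:sandwich}.

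We have $\eta\coth^2(\omega/2)=\alpha$, and the derivative of $\coth^2(\cdot/2)$ is at most $-c$ on $[\omega,\omega+1]$. Hence $\alpha-\eta\coth^2(\Lambda/2)\ge c\sigma^{-2}$. Integrating~\eqref{eq:sandwich} yields
\begin{equation}
\E\,\psi(D)-t\le-cp\quad\text{for }G\in\calA(\eta),\qquad
\E\,\psi(D)-t\ge cp\quad\text{for }G\in\calB(1,\alpha).
\label{eq:gap}
\end{equation}

\emph{Step 3: the variance.} Let $m=\varrho\cosh\Lambda$. By~\eqref{eq:cosbound}, the symmetry of $|u(y+i\sigma Z)|$ in $Z$, and the change of variable $Z\mapsto Z+\Lambda\sigma$,
\[
|\psi(y)-m|\le C\,\E\bigl[|u(y+i\sigma Z)|\,e^{\Lambda\sigma Z}\bigr]
=Ce^{\Lambda^2\sigma^2/2}\,\E|u(y+ib+i\sigma Z)| .
\]
Write $u(z)=b^{-2}(z-ib)(z+ib)e^{-2z^2/b^2}$. Since $b\ge4\sigma$, we have $2(b+\sigma Z)^2/b^2\le4+Z^2/4$. Therefore
\[
|u(y+ib+i\sigma Z)|\le\frac{(|y|+\sigma|Z|)(|y|+2b+\sigma|Z|)}{b^2}\,e^{-2y^2/b^2}\,e^{4+Z^2/4}.
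\]
Taking expectations and using $\sigma/b\le C/\sigma$ gives
\begin{equation}
|\psi(y)-m|\le Ce^{T^2/2}\,\frac{|y|+\sigma}{b}\Bigl(1+\frac{|y|}b\Bigr)e^{-2y^2/b^2}
\le Ce^{T^2/2}\bigl\{\sigma^{-1}+q(y)^{1/2}\bigr\}.
\label{eq:psibound}
\end{equation}
Also $q(x+\sigma Z)\le2q(x)+2\sigma^2Z^2/b^2$. Hence $\Var\,\psi(D)\le Ce^{T^2}p$.

\emph{Step 4: summation.} Let $J=\sum_ke^{-T_k^2}p_k$. Since $p_k\ge\sigma_k^{-2}=\omega^2/T_k^2$, we have $J\ge cV$. By~\eqref{eq:gap}, $\E W\le-cJ$ on $\calA(\eta)$ and $\E W\ge cJ$ on $\calB(1,\alpha)$. By Step~3, $\Var\,W\le CJ$. By~\eqref{eq:psibound}, each centered summand of $W$ is bounded by $Ce^{-T_k^2/2}\le C$. Bernstein's inequality bounds each error probability by $e^{-cJ}$, and so $\calR\le2e^{-cV}$.

\medskip
For the statement on $K^*$, the upper bound shows that $V\ge C\log(1/\beta)$ is sufficient for $\calR\le\beta$. The lower bound shows that $\calR\le\beta$ forces $e^{-CV}\le\beta(2-\beta)$, which for $\beta\le1/2$ gives $V\ge c\log(1/\beta)$. Each experiment has value at most one, so rounding $K$ to an integer affects only the constant. \qed

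\section{Proofs of Proposition~\ref{prop:boundary} and Corollary~\ref{cor:budget}}
\label{app:boundary}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
If $\eta\ge\alpha$, then $(1-\alpha)\pt_0+\alpha\pt_r$ belongs to both classes.

Now let $\eta=0$, and define
\begin{equation}
g(x)=1-e^{-x^2/(4\sigma^2)},\qquad \hat g=1-\frac{\sqrt2}{K}\sum_{k=1}^Ke^{-D_k^2/(2\sigma^2)} .
\label{eq:ghat}
\end{equation}
A Gaussian integral gives $\E\hat g=\int g\,dG$. Each summand lies in $[0,1]$, so $\Var\,\hat g\le1/(2K)$. The mean is zero for $G=\pt_0$ and at least $\alpha g(r)\ge\alpha r^2/(8\sigma^2)$ on $\calB(r,\alpha)$. Chebyshev's inequality gives the upper bound on $K^*$.

For the lower bound, let $G$ be symmetric and supported on $[-r,r]$ with $r\le\sigma$, and let $\delta,\delta'$ be independent draws from it. Then
\begin{equation}
H^2(G*\phi_\sigma,\phi_\sigma)\le\int\frac{(G*\phi_\sigma)^2}{\phi_\sigma}-1=\E\cosh(\delta\delta'/\sigma^2)-1\le(r/\sigma)^4 .
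\label{eq:fourth}
\end{equation}
Take $G=(\pt_r+\pt_{-r})/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
An experiment with $n$ labels has $T^2=n_*/n$ and value $ne^{-n_*/n}/(n+n_*)$. For $n\le n_{\max}$ this is at most $(n/n_*)e^{-n_*/n_{\max}}$. For $n=\min(n_*,n_{\max})$ it is at least $1/(2e)$ times that bound. By Theorem~\ref{thm:main}, a total value of order $\log(1/\beta)$ is necessary and sufficient.
\end{proof}

\section{Proof of Theorem~\ref{thm:coverage}}
\label{app:coverage}

Take $s=1$, so that $\sigma=\kappa$. The function $\ell$ is even, continuous and strictly increasing in $|x|$, and $1-\ell$ vanishes at infinity. Write $\hat G$ for the characteristic function. Dilating a measure by $\lambda>1$ means pushing it forward under $x\mapsto\lambda x$. This turns $a$-reliable distributions into $\lambda a$-reliable ones, and it divides any band of agreement by $\lambda$. It also strictly decreases $\int(1-\ell)\,dG$ unless $G$ is concentrated at zero. Define
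\[
\Omega_-=\lim_{\lambda\uparrow1}\Omega(\lambda a),\qquad\Omega_+=\lim_{\lambda\downarrow1}\Omega(\lambda a).
\]
Both equal $\Omega(a)$ at $a=0$ and at every continuity point of the monotone function $\Omega(\cdot)$.

\emph{Step 1: positivity and~\eqref{eq:lowO}.} Let $\ell(x)>\alpha$ and $\alpha'=\{\alpha-\ell(0)\}/\{\ell(x)-\ell(0)\}$. Then $\alpha'<1$, and $\alpha'>\eta$ by~\eqref{eq:margin}. Form the pair~\eqref{eq:pair} for $(\eta,\alpha')$ and rescale it by $x$. Its first member is $0$-reliable. Its second is damaged, because $(1-\alpha')\ell(0)+\alpha'\ell(x)=\alpha$. Lemma~\ref{lem:contour} now gives~\eqref{eq:lowO}.

\emph{Step 2: limits of pairs.} Let $G_{0,n}$ be $a$-reliable and $G_{1,n}$ damaged. Along a subsequence they converge vaguely to subprobability measures $\mu_0,\mu_1$, with
\begin{equation}
\mu_0([-a,a])\ge1-\eta,\qquad\int(1-\ell)\,d\mu_1\le1-\alpha .
\label{eq:limits}
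\end{equation}
Suppose that $\hat G_{0,n}-\hat G_{1,n}\to0$ in $L^2[-\Omega,\Omega]$. For smooth $\chi$ supported in $(-\Omega,\Omega)$, the function $x\mapsto\int\chi(t)e^{itx}dt$ is continuous and vanishes at infinity. Hence $\int\chi\,(\hat\mu_0-\hat\mu_1)=0$. So $\hat\mu_0=\hat\mu_1$ on $[-\Omega,\Omega]$, and in particular the total masses agree.

If $\Omega(a)$ were infinite, we could arrange this for all $\Omega$ at once and obtain $\mu_0=\mu_1$. Then~\eqref{eq:limits} would give $(1-\eta)\{1-\ell(a)\}\le1-\alpha$, contradicting~\eqref{eq:margin}. So $\Omega(a)$ is finite for admissible $a$. Since admissibility is an open condition, $\Omega_+$ is finite too.

\emph{Step 3: the upper bound.} Fix $\Omega>\Omega_+$. Let $d$ be the infimum of $\|\hat G_0-\hat G_1\|_{L^2[-\Omega,\Omega]}$ over $a$-reliable $G_0$ and damaged $G_1$. We claim that $d>0$.

Otherwise Step~2 gives $\mu_0,\mu_1$ with a common total mass $M\ge1-\eta$. The measure $\mu_1$ is not concentrated at zero, since in that case~\eqref{eq:limits} would contradict~\eqref{eq:margin}. Dilate both measures by $\lambda>1$, which makes the second inequality in~\eqref{eq:limits} strict. Then add to both an atom of mass $1-M$ at the same sufficiently distant point. The result is a $\lambda a$-reliable distribution and a damaged one whose characteristic functions agree on $[-\Omega/\lambda,\Omega/\lambda]$. Letting $\lambda\downarrow1$ gives $\Omega_+\ge\Omega$, a contradiction.

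The estimator $\tilde G(t)=e^{\kappa^2t^2/2}K^{-1}\sum_ke^{itD_k}$ is unbiased for $\hat G(t)$, and
\[
\E\|\tilde G-\hat G\|_{L^2[-\Omega,\Omega]}^2\le2\Omega\,e^{\kappa^2\Omega^2}/K .
\]
Certify when $\tilde G$ is within $d/2$ of some $a$-reliable characteristic function. Each error is at most $8\Omega e^{\kappa^2\Omega^2}/(Kd^2)$, and $d$ does not depend on $\kappa$. Hence $\limsup\kappa^{-2}\log K_a^*\le\Omega_+^2$.

\emph{Step 4: the lower bound.} Fix $0<\Omega'<\Omega<\Omega_-$. Choose $\lambda<1$ with $\Omega(\lambda a)>\Omega/\lambda$, and dilate a corresponding pair by $1/\lambda$. This gives an $a$-reliable $G_0$ and a $G_1$ with $\int\ell\,dG_1>\alpha$, such that $\hat G_0=\hat G_1$ on $[-\Omega,\Omega]$.

Let $P$ be the convolution of $(G_0+G_1)/2$ with the standard Cauchy law, and let $f_P$ be its density. Set
\[
G_i'=(1-\varepsilon)G_i+\varepsilon\{(1-\eta)\pt_0+\eta P\},\qquad i=0,1 .
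\]
For a small fixed $\varepsilon>0$, the distribution $G_0'$ is $a$-reliable and $G_1'$ is damaged.

Let $\chi$ be a smooth even function that is $0$ on $[-\Omega',\Omega']$ and $1$ outside $(-\Omega,\Omega)$. Let $N_\kappa$ be the inverse Fourier transform of $\chi(t)e^{-\kappa^2t^2/2}$. Since $(1-\chi)(\hat G_1-\hat G_0)=0$, we have $(G_1-G_0)*\phi_\kappa=(G_1-G_0)*N_\kappa$. For $\kappa\ge1$, two integrations by parts give
\[
|N_\kappa(y)|\le\frac{C\kappa^4e^{-\kappa^2\Omega'^2/2}}{1+y^2},
\]
where constants now may depend on everything except $\kappa$ and $y$. So the densities $G_i'*\phi_\kappa$ differ by at most $C\kappa^4e^{-\kappa^2\Omega'^2/2}f_P$.

A shift of size at most one changes the Cauchy density by a factor of at most three. Both densities are therefore at least $\varepsilon\eta\,f_P*\phi_\kappa\ge cf_P/\kappa$. It follows that $H^2\le C\kappa^9e^{-\kappa^2\Omega'^2}$. Risk at most $\beta$ requires $KH^2\ge(1-\beta)^2$. Hence $\liminf\kappa^{-2}\log K_a^*\ge\Omega_-^2$.

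\emph{Step 5: the remaining claims.} Let $x$ be admissible and put $\alpha''=\{\alpha-\ell(x)\}/\{1-\ell(x)\}$, so that $\eta<\alpha''<1$. Since $\ell\le\ell(x)+\{1-\ell(x)\}\mathbf 1\{|\cdot|\ge x\}$, every damaged distribution lies in $\calB(x,\alpha'')$. Theorem~\ref{thm:main} then bounds the limit just established at $a=0$, which gives~\eqref{eq:upO}.

Finally, take $x=z+\sqrt z$ in~\eqref{eq:lowO} and $x=z-\sqrt z$ in~\eqref{eq:upO}. As $z\to\infty$, we have $\ell(0)\to0$, $\ell(z-\sqrt z)\to0$ and $\ell(z+\sqrt z)\to1$. So $z\Omega(0)\to\omega(\eta,\alpha)$. \qed

\section{Proof of Theorem~\ref{thm:length}}
\label{app:length}

Constants depend only on $(\eta,\alpha)$. Let $z_\varepsilon$ be the two-sided normal critical value at level $\varepsilon$. The PPI++ interval $\PPI_0\pm z_\varepsilon\sqrt{s^2+\sigma^2}$ misses with probability $\varepsilon$ under every law.

\subsection{Upper Bounds}

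\emph{The case $\eta>\alpha$.} Use PPI++ with $\varepsilon=\alpha$.

\emph{The case $0<\eta<\alpha$.} Put $\alpha_1=(\eta+\alpha)/2$, $\varepsilon=\alpha-\alpha_1$ and $r=2\omega(\eta,\alpha_1)\sigma/\sqrt{\log K}$. Apply the rule~\eqref{eq:rule} for $(\eta,\alpha_1,r)$ to the library. Here $T^2=\frac14\log K$, so each error is at most $\beta_K=\exp(-c\sqrt K)$. If the rule certifies, report $\SI_0\pm(r+z_\varepsilon s)$. Otherwise report PPI++ at level $\varepsilon$.

If $G\notin\calB(r,\alpha_1)$, each interval misses with probability at most $\alpha_1+\varepsilon=\alpha$, and the choice between them is independent of experiment $0$. If $G\in\calB(r,\alpha_1)$, the miss probability is at most $\beta_K+\varepsilon$. This is at most $\alpha$ once $K$ exceeds a constant. On $\calA(\eta)$ the expected length is at most $C(s+r+\beta_K\sigma)\le C(s+\sigma/\sqrt{\log K})$. For the boundedly many smaller $K$, use PPI++ at level $\alpha$.

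\emph{The case $\eta=0$.} With $\hat g$ from~\eqref{eq:ghat}, put $U=\max(\hat g,0)+2/\sqrt{\alpha K}$. By Chebyshev's inequality, $\int g\,dG\le U$ with probability at least $1-\alpha/3$. If $U\le\alpha/6$, put $\hat r=\sigma\sqrt{24U/\alpha}$ and report $\SI_0\pm(\hat r+z_{\alpha/3}s)$. Otherwise report PPI++ at level $\alpha/3$.

When $U\le\alpha/6$ we have $g(\hat r)\ge3U/\alpha$. On the event $\int g\,dG\le U$, Markov's inequality then gives $G(|\delta|>\hat r)\le\alpha/3$. So the total miss probability is at most $\alpha$. In both branches the length is at most $C(s+\sigma\sqrt U)$, and $\E\sqrt U\le CK^{-1/4}$ when $G=\pt_0$.

\subsection{Lower Bounds}

First take $G=\pt_0$ and $\tau\sim\mathcal N(0,s^2)$. Given the data, $\tau_0$ is normal with variance $s^2/2$, so its density is at most $1/(s\sqrt\pi)$. Honesty forces $\E|\calC|\ge(1-\alpha)\sqrt\pi\,s$. The terms in $\sigma$ come from the following lemma.

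\begin{lemma}
\label{lem:length}
Let $0<r\le\sigma$, $\alpha<\alpha_1\le1$ and $M>0$. Let $G_1=(1-\alpha_1)\pt_0+\alpha_1\nu$, where the probability measure $\nu$ has a density bounded by $1/r$ and satisfies $\nu(|x|>Mr)\le(\alpha_1-\alpha)/2$. Put $c_0=e^{-M^2}(\alpha_1-\alpha)^2/4$. Suppose that for some $G_0\in\calA(\eta)$, the laws of $(D_1,\dots,D_K)$ under $G_0$ and $G_1$ are within $c_0/2$ in total variation. Then $L^*\ge(1-\eta)c_0r/2$.
\end{lemma}

\begin{proof}
Take $\tau=\delta$, so that all surrogate-index estimates are pure noise. Let $\Prob_x$ be the law of the data when $\delta_0=x$ and the library is drawn from $G_1$. Honesty under $G_1$ gives $\int\Prob_x(x\in\calC)\,\nu(dx)\ge\alpha_1-\alpha$. At least $(\alpha_1-\alpha)/2$ of this integral comes from $|x|\le Mr$.

For such $x$, the Cauchy--Schwarz inequality gives
\[
\Prob_x(x\in\calC)\le e^{x^2/(2\sigma^2)}\,\Prob_0(x\in\calC)^{1/2}\le e^{M^2/2}\,\Prob_0(x\in\calC)^{1/2}.
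\]
By Jensen's inequality and Fubini's theorem,
\[
c_0\le\int\Prob_0(x\in\calC)\,\nu(dx)=\E_0\,\nu(\calC)\le\E_0\min(1,|\calC|/r).
\]
Drawing the library from $G_0$ instead lowers the last expectation by at most $c_0/2$. Under $G_0$ the event $\delta_0=0$ has probability at least $1-\eta$, and the claim follows.
\end{proof}

\emph{The case $\eta>\alpha$.} Take $r=\sigma$, $M=1$, $\alpha_1=\eta$, $\nu$ uniform on $[-r,r]$, and $G_0=G_1$.

\emph{The case $\eta=0$.} Take $M=1$, $\alpha_1=1$, $\nu$ uniform on $[-r,r]$, and $G_0=\pt_0$. By~\eqref{eq:fourth}, the total variation condition holds for $r=c\sigma K^{-1/4}$ with $c$ small.

\emph{The case $0<\eta<\alpha$.} Let $\alpha_1=(1+\alpha)/2$ and $\omega_1=\omega(\eta,\alpha_1)$, and form the pair~\eqref{eq:pair} for $(\eta,\alpha_1)$. Multiply a draw from either member by $r$ and by an independent variable uniform on $[1,2]$. Call the resulting laws $G_0$ and $G_1$. Then $G_0\in\calA(\eta)$. The nonzero atoms of the original pair have absolute value at least one, so the nonzero part $\nu$ of $G_1$ has density at most $1/r$. The tail condition holds with an $M$ that depends only on $(\eta,\alpha)$.

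By Lemma~\ref{lem:hellinger} and joint convexity, $H^2\le C\exp\{-\omega_1^2\sigma^2/(4r^2)\}$. Take $r=c\sigma/\sqrt{\log K}$, so that $KH^2\le CK^{1-\omega_1^2/(4c^2)}$. For small enough $c$, we have $r\le\sigma$ and $KH^2\le c_0^2/4$ for every $K\ge2$. Lemma~\ref{lem:length} then applies. \qed

\end{document}
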